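\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Bern}{Bernoulli}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\probP}{\mathsf{P}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\party}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\newtheorem{fact}{Fact}

\title{On the Value of Feedback for Linear Codes\\ in Binary Distributed Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents observe correlated binary vectors and send parities of them to a decision maker, who tests the correlation. For correlations of opposite signs, no fixed choice of parities beats truncation. We ask how much is gained if the decision maker may choose new parities after seeing earlier ones. For testing for independence with $L$ rounds of feedback, we show that the best linear Stein exponent at rate $R$ is that of truncation at rate $\min\{1,R/R_L\}$, where $R_L=\frac23+\frac13 4^{-L}$. This holds for every $L$ when the alternative correlation is at most $0.16$ in magnitude, and for unlimited feedback when it is at most $0.85$. The same formula is asymptotically exact for any two weak correlations. It fails for strong alternatives, where the gain over truncation exceeds $3/2$ and tends to its largest possible value, $2$. For testing against independence at weak correlation, two rounds of feedback let linear codes beat every code without feedback.
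\end{abstract}

\section{Introduction}

Consider two agents $\party A$ and $\party B$ who observe uniformly distributed binary vectors $X^n$ and $Y^n$. Under hypothesis $\hyp=i\in\{0,1\}$, the sum $Z^n=X^n\oplus Y^n$ is i.i.d.\ $\Bern(p_i)$ and independent of $Y^n$, so the samples have correlation $\rho_i=1-2p_i$. Each agent sends $nR$ bits to a decision maker $\party C$, who guesses the hypothesis.

The classical codes for this distributed hypothesis testing problem use random quantization~\cite{AC86,Han87}. With $Y^n$ available at $\party C$, quantization is optimal for testing against independence ($\rho_1=0$)~\cite{AC86} and for independence ($\rho_0=0$)~\cite{WW26}. Haim and Kochman~\cite{HK16} showed that linear codes, used as by K\"orner and Marton~\cite{KM79}, do well when both correlations are positive. In contrast, Girish, Cung and Telatar~\cite{GCT26} proved that when $\rho_0=0$, $\rho_1=0$ or $\rho_1=-\rho_0$, the best linear code is truncation, which just sends the first $nR$ samples. The same authors later extended this to all $\rho_0\rho_1\le0$~\cite{CGT26}.

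Their proofs put the encoding matrix in systematic form, and so need it to be fixed in advance. We ask: \emph{if $\party C$ may choose further parities after seeing earlier ones, what is the best linear code, and how much better than truncation is it?} An example of Blais, Tan and Wan~\cite[Remark~3.8]{BTW15} shows that something is gained. Ask for $Z_1\oplus Z_2$, then ask for $Z_1$ if the answer is $0$ and for $Z_3$ otherwise. Two questions always reveal the Hamming weight of $(Z_1,Z_2)$, and sometimes a third sample as well.

Interactive testing with unrestricted messages is studied in~\cite{XK12,HLPS19}. For parities, the closest result we know is again in~\cite{BTW15}. In our language, it says that adaptive parities carry at most twice as much Fisher information at $\rho=0$ as the same number of samples, while the example gives a ratio of $5/4$. The code that turns out to be optimal is also old. It is the pairing algorithm for finding a majority by comparing bits two at a time~\cite{SW91,HKM02}. Its average cost, $2n/3+o(n)$ on uniform bits, was shown to be optimal among comparison algorithms by Alonso, Reingold and Schott~\cite{ARS97}, and Chassaing~\cite{Cha97} treated biased bits. Our contribution is the converse, which must handle arbitrary parities, a limited number of rounds, and codes that keep only part of the divergence at a fixed nonzero correlation. Our results are these.
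\begin{itemize}
\item[1.] For testing for independence, pairing is exactly the best linear code at every rate, in the ranges stated in the abstract (Theorem~\ref{thm:exact}). It multiplies the exponent of truncation by $4/3$ with one round of feedback, by $16/11$ with two, and by $3/2$ with unlimited feedback, until the co-located exponent is reached.
\item[2.] The same factors are asymptotically exact for any two weak correlations, whatever their signs (Theorem~\ref{thm:weak}). The constant $2$ of~\cite{BTW15} improves to the sharp $3/2$ (Corollary~\ref{cor:fourier}).
\item[3.] With two rounds of feedback, linear codes can beat optimal quantization (Theorem~\ref{thm:quant}).
\item[4.] Against strong alternatives pairing is not optimal, and the gain tends to $2$ (Theorem~\ref{thm:strong}).
\end{itemize}

\section{Preliminaries and Problem Setup}

Throughout, $p_0\ne p_1$ lie in $(0,1)$, logarithms are natural, and rates are in bits. We write $\probP^i$ for probabilities under $\hyp=i$, and $d=d_2(p_0\,\|\,p_1)$ for the KL divergence between $\Bern(p_0)$ and $\Bern(p_1)$.

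\subsection{Linear codes with feedback}

A \emph{linear code with $L$ rounds of feedback} has $L+1$ stages. In stage $t$, $\party C$ announces binary matrices $G_t,H_t$, which may depend on earlier messages and on private randomness. The agents return $G_tX^n$ and $H_tY^n$. The code has rate $R$ if each agent always sends at most $nR$ bits in total. Feedback is not charged. The case $L=0$ is that of~\cite{GCT26}, and $L=\infty$ means any number of stages.

Let $e_1$ and $e_2$ be the error probabilities under $\hyp=0$ and $\hyp=1$. The Stein exponent $E_L(R)$ is the supremum of $\liminf-\frac1n\log e_2$ over sequences of such codes and decision rules with $e_1\to0$. We require $e_1\to0$, as in~\cite{WW26}, and do not claim a strong converse. Truncation achieves $d\min\{1,R\}$, and no code exceeds the co-located exponent $d$.

A \emph{parity tree} $\tree$ with $L$ rounds asks for parities of $Z^n$ in $L+1$ batches, some possibly empty. Each batch is chosen using the earlier answers. We drop questions whose answers are already implied. The inputs consistent with the answers so far form an affine subspace $S\subseteq\mathbb F_2^n$, reached after $n-\dim S$ questions. The final subspace is the \emph{leaf}. Let $\bar k(\tree)$ be the expected number of questions under $\hyp=0$, and let
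\[
D(\tree)=\sum_{\text{leaves }S}\probP^0(S)\log\frac{\probP^0(S)}{\probP^1(S)}.
\]
The following is the feedback version of~\cite[Theorem~1]{GCT26}.

\begin{lemma}[The agents may use the same parities]\label{lem:tree}
(a) $E_L(R)\le\limsup_n\frac1n\max D(\tree)$, where the maximum is over trees on $n$ bits with $L$ rounds and at most $nR$ questions on every path. This holds even if $\party C$ knows $Y^n$.

(b) Every tree on $m$ bits with $L$ rounds and $\bar k(\tree)>0$ gives $E_L(R)\ge D(\tree)\min\{1/m,\,R/\bar k(\tree)\}$.
\end{lemma}
\begin{proof}
(a) Condition on $Y^n$ and the randomness of $\party C$. These are independent of $Z^n$ and have the same law under both hypotheses. Since $G_tX^n=G_tY^n\oplus G_tZ^n$, the messages are then a function of the leaf of a tree of the stated kind. Data processing gives $(1-e_1)\log(1/e_2)\le\max D(\tree)+\log2$.

(b) With $G_t=H_t$, $\party C$ learns $G_tZ^n$. Fix $\eta>0$, run $\tree$ in parallel on $\lfloor n\min\{1/m,R/(\bar k(\tree)+\eta)\}\rfloor$ disjoint blocks, and apply Stein's lemma to the i.i.d.\ leaves. If a stage would exceed the budget, stop and declare $\hyp=1$. This cannot increase $e_2$, and by the law of large numbers it adds $o(1)$ to $e_1$. Let $\eta\to0$.
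\end{proof}

\subsection{Classes of coordinates}\label{sec:classes}

Put $\sigma_j=(-1)^{Z_j}$ and $M=\sum_j\sigma_j$, a sufficient statistic. Let $S$ be a coset of a linear subspace $V$. Coordinate $j$ defines the linear form $z\mapsto z_j$ on $V$. If this form is zero, $\sigma_j$ is constant on $S$ and we call $j$ \emph{fixed}. We sort the other coordinates into \emph{classes} according to their forms. The forms $v_c$ of the classes are distinct, nonzero, and span the dual of $V$. Words such as rank and basis, applied to classes, refer to these forms.

Within a class, the $\sigma_j$ agree up to signs that are constant on $S$. Hence
\begin{equation}\label{eq:M}
M=\ell(S)+\sum_c w_c\chi_c\qquad\text{on }S.
\end{equation}
Here $\ell(S)$ is the sum of the fixed $\sigma_j$, the \emph{weight} $w_c$ is a nonnegative integer, and $\chi_c=\pm\sigma_j$ for some $j\in c$. A class is \emph{active} if $w_c\ge1$ and \emph{cancelled} if $w_c=0$. Their numbers are $N_+(S)$ and $N_0(S)$. Writing $\bbE_S$ for the uniform average over $S$, we have for every set $I$ of classes
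\begin{equation}\label{eq:char}
\prod_{c\in I}\chi_c\ \text{ is constant on $S$ if }\sum_{c\in I}v_c=0,\qquad\text{and}\qquad \bbE_S\prod_{c\in I}\chi_c=0\ \text{ otherwise.}
\end{equation}
In particular, $\ell(S)=\bbE_SM$.

A batch of questions splits $S$ into the cosets $S'$ of a subspace $V'\subseteq V$. Classes whose forms vanish on $V'$ become fixed. The others fall into \emph{groups} according to the restrictions of their forms to $V'$. Each group $g$ becomes one class of $S'$, of weight $w_g=|\sum_{c\in g}w_c\chi_c|$. The groups depend on the questions but not on the answers. A group of two or three active classes can cancel only if its two heaviest members have opposite values of $\chi_c$. So, by~\eqref{eq:char}, when $Z^n$ is uniform on $S$,
\begin{equation}\label{eq:half}
\Pr\{w_g=0\}\le\tfrac12\qquad\text{if $g$ consists of two or three active classes.}
\end{equation}

\section{Best linear codes with feedback}

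The \emph{pairing tree} keeps a list of live sets, on each of which the $Z_j$ are known to be equal. Initially these are the $n$ singletons. In each of the first $L$ batches, it pairs up the live sets and asks for the sum of two representatives in each pair. If the answer is $0$, the two sets merge. If it is $1$, they contribute nothing to $M$ and are dropped. A set left without a partner has its value read and is dropped. The last batch reads the value of each live set.

To express the cost, define
\[
R_0(\rho)=1,\qquad R_L(\rho)=\frac12+\frac{1+\rho^2}{4}\,R_{L-1}\Big(\frac{2\rho}{1+\rho^2}\Big).
\]
We have $R_1(\rho)=(3+\rho^2)/4<1$ for $|\rho|<1$. By induction, $R_L(\rho)$ decreases in $L$ to a limit $R_\infty(\rho)$. We abbreviate $R_L=R_L(0)=\frac23+\frac134^{-L}$.

\begin{theorem}[Feedback always improves on truncation]\label{thm:pair}
For all $p_0,p_1$ and $L$, we have $E_L(R)\ge d\min\{1,R/R_L(\rho_0)\}$. This exceeds $Rd$ whenever $L\ge1$ and $0<R<1$.
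\end{theorem}
\begin{proof}
Let $L$ be finite. The leaf of the pairing tree determines $M$, so $D(\tree)=nd$. The first batch has $\lceil n/2\rceil$ questions. Under $\hyp=0$, each pair survives it with probability $(1+\rho_0^2)/2$. Given the answers, the signs of the surviving pairs are i.i.d.\ with mean $2\rho_0/(1+\rho_0^2)$. By induction, $\bar k(\tree)\le nR_L(\rho_0)+L/2$. Apply Lemma~\ref{lem:tree}(b) and let the block length grow. For $L=\infty$, also let $L$ grow.
\end{proof}

Our main result is that no other use of parities does better.

\begin{theorem}[Pairing is the best linear code for testing for independence]\label{thm:exact}
Let $\rho_0=0$. Suppose that either (a) $L=\infty$ and $|\rho_1|\le0.85$, or (b) $L<\infty$ and $|\rho_1|\le0.16$. Then every parity tree with $L$ rounds satisfies
\begin{equation}\label{eq:main}
D(\tree)\le d\,\bar k(\tree)/R_L,
\end{equation}
and consequently $E_L(R)=d\min\{1,R/R_L\}$ for all $R>0$.
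\end{theorem}

The formula for $E_L$ follows from~\eqref{eq:main}, Lemma~\ref{lem:tree}(a) and Theorem~\ref{thm:pair}. For $L=0$, \eqref{eq:main} follows from the optimality of truncation~\cite[Theorem~2]{GCT26}, so let $L\ge1$. Until the end of Section~\ref{sec:finite}, expectations are over uniform $Z^n$.

Complementing $Z^n$ if necessary, take $\rho=\rho_1>0$. With $\beta=\artanh\rho$, we have $d=\log\cosh\beta=-\frac12\log(1-\rho^2)$ and $\probP^1(z)/\probP^0(z)=e^{\beta M-nd}$. Define
\[
F(S)=\log\bbE_S\exp\Big(\beta\sum_cw_c\chi_c\Big).
\]
By~\eqref{eq:M}, $\log(\probP^0(S)/\probP^1(S))=nd-\beta\ell(S)-F(S)$. Averaged over the leaf $S$, $\ell(S)$ has mean zero, so
\begin{equation}\label{eq:loss}
D(\tree)=nd-\bbE F(S).
\end{equation}
Set $\lambda=d/R_L$. Since $\bbE\dim S=n-\bar k(\tree)$, inequality~\eqref{eq:main} is equivalent to
\begin{equation}\label{eq:goal}
\bbE\big[\dim S-F(S)/\lambda\big]\le(1-R_L)\,n.
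\end{equation}
In words, a tree saves $\dim S$ questions and loses divergence $F(S)$, and we must bound its net saving.

\subsection{Unlimited feedback}

We first bound the number of classes. For questions of the form $Z_i\oplus Z_j$, this count is the source of the constant $2/3$ in~\cite{ARS97}.

\begin{lemma}\label{lem:count}
The leaf of any parity tree satisfies $\bbE[N_0(S)+\frac13N_+(S)]\le n/3$.
\end{lemma}
\begin{proof}
Give value $1$ to cancelled classes and $\frac13$ to active ones. The initial total is $n/3$. Ask the questions one at a time. Two distinct forms then agree on $V'$ only if their sum is the form being asked, so every group has at most two members. A group with one member keeps its value. A group with a cancelled member had value at least $1$ and now has at most $1$. A group of two active classes had value $\frac23$, and by~\eqref{eq:half} its expected value is now at most $\frac12+\frac12\cdot\frac13=\frac23$. Classes that become fixed only lower the total.
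\end{proof}

Next we bound the loss at a single leaf. If the active classes are independent, each contributes at least $d$ to $F$. Dependent classes can work against each other, and the next lemma limits this effect. Part~(i) is close to the use of sum-free sets for systems of parity equations in~\cite{CGJKR10}.

\begin{lemma}\label{lem:leaf}
Let the active classes of $S$ have rank $r$. Then
(i) $F(S)\ge d\,(2r-N_+)$ for every $\rho$, and
(ii) $F(S)\ge\frac d2(3r-N_+)$ for $\rho\le0.85$.
\end{lemma}
\begin{proof}
Call a set $K$ of active classes \emph{closed} if it contains every active class in its span. Let $F_K$ be defined like $F(S)$, keeping only the terms $c\in K$. If $K$ is closed, then by~\eqref{eq:char} every other active $\chi_c$ has conditional mean zero given $(\chi_c)_{c\in K}$. Jensen's inequality gives $F(S)\ge F_K$.

Let $a=2$ for (i) and $a=3$ for (ii). Among the closed sets maximizing $a\rank K-|K|$, let $K$ be a smallest one. The set of all active classes is closed, so it suffices to prove
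\begin{equation}\label{eq:K}
F_K\ge\frac{d}{a-1}\,(a\rank K-|K|).
\end{equation}
Fix a basis $B\subseteq K$. For $b\in B$, let $K_b$ be the set of classes in $K$ whose expansion in $B$ uses $b$, including $b$ itself. The set $K\setminus K_b$ is closed and has rank $\rank K-1$. By the choice of $K$, this forces $|K_b|\le a-1$.

If $a=2$, then $K=B$ and $F_K=\sum_{c\in K}\log\cosh(\beta w_c)\ge d|K|$, which is~\eqref{eq:K}.

If $a=3$, the classes in $K\setminus B$ have pairwise disjoint expansions. Each expansion has at least two terms, because the forms are distinct and nonzero. So $K$ splits into parts with linearly independent spans. Each part is a single class or a \emph{circuit}, that is, $m\ge3$ classes whose only relation is that their forms sum to zero. Both sides of~\eqref{eq:K} are additive over the parts. A single class contributes at least $d$ on the left and $d$ on the right. A circuit contributes $(m-\frac32)d$ on the right.

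For the left side, take $K$ to be a circuit and put $t_c=\tanh(\beta w_c)\ge\rho$. Expanding the product and using~\eqref{eq:char},
\[
e^{F_K}=\bbE_S\prod_c\frac{1+t_c\chi_c}{\sqrt{1-t_c^2}}\ \ge\ \frac{1-\prod_ct_c}{\prod_c\sqrt{1-t_c^2}}.
\]
Let $\tanh u$ be the geometric mean of the $t_c$, so that $u\ge\beta$. Two uses of the AM--GM inequality give $\prod_c(1-t_c^2)^{1/m}\le1-\tanh^2u$. Hence $e^{F_K}\ge\cosh^mu-\sinh^mu$. This is increasing in $u$, so
\begin{equation}\label{eq:circuit}
F_K\ge md+\log(1-\rho^m)\ge md+\log(1-\rho^3).
\end{equation}
It remains to check that $\log(1-\rho^3)+\frac32d=\log(1-\rho^3)-\frac34\log(1-\rho^2)$ is nonnegative. It vanishes at $\rho=0$, and its derivative has the sign of $1-\rho-\rho^2$, so it rises and then falls. At $\rho=0.85$ it is positive, since $(1-\rho^3)^4>0.0221$ and $(1-\rho^2)^3<0.0214$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
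Here $\lambda=\frac32d$. The classes span the dual of $V$, so $\dim S\le r+N_0$. Lemma~\ref{lem:leaf}(ii) gives
\[
\dim S-F(S)/\lambda\le r+N_0-(r-\tfrac13N_+)=N_0+\tfrac13N_+.
\]
Now~\eqref{eq:goal} follows from Lemma~\ref{lem:count}.
\end{proof}

\subsection{Finitely many rounds}\label{sec:finite}

The value of a class now depends on how many rounds remain. Let $\phi_j=1-R_j$, so that $\phi_0=0$, $\phi_j=\frac14(1+\phi_{j-1})$, and $\frac14\le\phi_j<\frac13$ for $j\ge1$. For $0\le j\le L$, define
\[
\varphi_j(0)=1,\qquad\varphi_j(1)=\phi_L,\qquad\varphi_j(w)=\phi_j\quad(w\ge2).
\]
With $N=N_0+N_+$ and $B$ ranging over bases made of classes of $S$, put
\[
\Psi(S)=\min_B\sum_{c\in B}\varphi_0(w_c)+\tfrac14\big(N(S)-\dim S\big).
\]
The last term sets aside $\frac14$ for each class outside the basis. It will pay for dependent classes.

\begin{lemma}\label{lem:rounds}
If $S$ is the subspace reached after the first $L$ batches, then $\bbE\Psi(S)\le\phi_Ln$.
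\end{lemma}
\begin{proof}
We claim that for $1\le j\le L$, every group $g$ formed by a batch satisfies
\begin{equation}\label{eq:group}
\bbE\,\varphi_{j-1}(w_g)\le\sum_{c\in g}\varphi_j(w_c).
\end{equation}
Each term on the right is at least $\phi_j\ge\frac14$, and $\varphi_{j-1}(w)\le\frac13$ for $w\ge1$. There are five cases.
\begin{itemize}
\item If $g$ has one member, use $\varphi_{j-1}\le\varphi_j$.
\item If $g$ has a cancelled member or at least four members, the right side is at least $1$.
\item For three active members, the left side is at most $\frac23<\frac34$ by~\eqref{eq:half}.
\item For two active members of unequal weights, the left side is at most $\frac13<\frac12$.
\item For two active members of equal weight, the left side is $\frac12+\frac12\phi_{j-1}=2\phi_j$.
\end{itemize}

Initially $\sum_c\varphi_L(w_c)=\phi_Ln$. Applying~\eqref{eq:group} with $j=L,\dots,2$ shows that $\bbE\sum_c\varphi_1(w_c)\le\phi_Ln$ after $L-1$ batches. For batch $L$, choose a basis among the groups before seeing the answers. Apply~\eqref{eq:group} with $j=1$ to the groups in this basis. Each of the other groups has $\sum_{c\in g}\varphi_1(w_c)\ge\frac14$. Adding these bounds proves the lemma.
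\end{proof}

\begin{lemma}\label{lem:last}
Let $\rho\le0.16$. If one batch splits $S$ into cosets $S'$, then $\dim S'-\bbE F(S')/\lambda\le\Psi(S)$, where the expectation is over a uniformly chosen coset.
\end{lemma}
\begin{proof}
Build a basis $B$ greedily, scanning the classes of $S$ in order of decreasing weight. Since $\varphi_0$ is nonincreasing, $B$ attains the minimum in $\Psi(S)$. Each class $c\notin B$ is a sum of at least two members of $B$, all of weight at least $w_c$.

Choose $B'\subseteq B$ whose forms restrict to a basis of the dual of $V'$. On each coset $S'$, the map $(\chi_b)_{b\in B'}$ is a bijection onto $\{\pm1\}^{B'}$. Let $\mu$ be the law on $S'$ that makes these signs independent, with means $t_b=\rho/w_b$ for active $b$ and $t_b=0$ for cancelled $b$. Its divergence from the uniform law is $\sum_bJ(t_b)$, where
\[
J(t)=d_2\Big(\frac{1+t}2\,\Big\|\,\frac12\Big)=\sum_{i\ge1}\frac{t^{2i}}{2i(2i-1)}.
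\]
The Gibbs variational inequality and~\eqref{eq:M}, with the classes of $S$, give
\begin{equation}\label{eq:gibbs}
F(S')+\beta\ell(S')=\log\bbE_{S'}e^{\beta M}\ge\beta\ell(S)+\beta\sum_cw_c\,\bbE_\mu\chi_c-\sum_{b\in B'}J(t_b).
\end{equation}

We average~\eqref{eq:gibbs} over $S'$, noting that $\bbE\ell(S')=\ell(S)$. For an active $c\notin B'$, let $I\subseteq B'$ be such that $v_c=\sum_{b\in I}v_b$ on $V'$. The sign $\xi=\chi_c\prod_{b\in I}\chi_b$ is constant on each coset, and $\bbE_\mu\chi_c=\xi\prod_{b\in I}t_b$. By~\eqref{eq:char}, this averages to zero unless the same relation holds on all of $V$. In that case $c\notin B$ and $I$ is its expansion in $B$, so
\[
w_c\prod_{b\in I}t_b\le w_c(\rho/w_c)^2\le\rho^2.
\]
There are $N(S)-\dim S$ classes outside $B$. Hence, with $f(0)=0$ and $f(w)=\beta\rho-J(\rho/w)$ for $w\ge1$,
\begin{equation}\label{eq:avg}
\bbE F(S')\ge\sum_{b\in B'}f(w_b)-\beta\rho^2\big(N(S)-\dim S\big).
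\end{equation}

Now $\frac43d\le\lambda\le\frac32d$ and $(1-\rho^2)d\le\rho^2/2\le d$. We have $f(1)=d=\lambda(1-\phi_L)$. For $w\ge2$, the series for $J$ gives $J(\rho/w)\le J(\rho)/4$ and $J(\rho)\ge\rho^2/2$, so
\[
f(w)\ge d+\tfrac34J(\rho)\ge d+\tfrac34(1-\rho^2)d\ge\lambda.
\]
Thus $1-f(w)/\lambda\le\varphi_0(w)$ for all $w\ge0$. Finally, $\beta\le\artanh0.16<\frac16$, so $\beta\rho^2\le d/3\le\lambda/4$. Substitute these bounds in~\eqref{eq:avg}, and use $|B'|=\dim S'$ and $\varphi_0\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Apply Lemma~\ref{lem:last} to batch $L+1$, and then Lemma~\ref{lem:rounds}. This gives~\eqref{eq:goal}.
\end{proof}

\subsection{Other correlations}

The rate needed for the co-located exponent can be found with no restriction on $\rho_1$.

\begin{corollary}\label{cor:critical}
If $\rho_0=0$, then for every $0<|\rho_1|<1$ and every $L$, we have $E_L(R)=d$ if and only if $R\ge R_L$.
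\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:pair}. For necessity, $F(S)$ is convex in $\beta$ with zero derivative at $0$, so it is nondecreasing for $\beta\ge0$. By~\eqref{eq:loss}, the loss $nd-D(\tree)$ is therefore at least its value at correlation $\min\{|\rho_1|,0.16\}$. If $\bar k(\tree)\le nR$, then by~\eqref{eq:main} that value is at least a positive constant times $n(1-R/R_L)$. Apply Lemma~\ref{lem:tree}(a).
\end{proof}

To pass to $\rho_0\ne0$, we use the standard device of viewing biased bits as a random restriction of uniform bits.

\begin{theorem}[Pairing is asymptotically best for weak correlations]\label{thm:weak}
Let $\epsilon=\max\{|\rho_0|,|\rho_1|\}\le0.07$. For all $R>0$ and $0\le L\le\infty$,
\[
1-\epsilon\ \le\ \frac{E_L(R)}{d\min\{1,R/R_L\}}\ \le\ \frac1{1-3\epsilon}.
\]
\end{theorem}
\begin{proof}
We have $R_L(\rho)\le R_L+|\rho|/2$ by induction, since the recursion then gives $R_L(\rho)\le R_L+\frac14\rho^2R_{L-1}+\frac14|\rho|$. As $R_L\ge\frac23$, Theorem~\ref{thm:pair} yields the lower bound.

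For the upper bound, assume $\rho_0\ge0$ by complementing $Z^n$ if necessary. Let $\rho'=(\rho_1-\rho_0)/(1-\rho_0)$, so that $|\rho'|<0.16$. Put each coordinate in a set $T$ independently with probability $\rho_0$, and set $\sigma_j=1$ for $j\in T$. Draw the other signs independently, with mean $0$ under $\hyp=0$ and mean $\rho'$ under $\hyp=1$. This produces the correct law under both hypotheses, and the law of $T$ does not depend on the hypothesis.

Revealing $T$ can only increase the divergence. Given $T$, the tree acts on the remaining bits with no more questions or rounds than before, and it is testing for independence. By~\eqref{eq:main} and Lemma~\ref{lem:tree}(a), $E_L(R)\le d'R/R_L$, where
\[
d'=-\tfrac12\log(1-\rho'^2)\le\frac{(\rho_1-\rho_0)^2/2}{(1-\rho_0)^2-(\rho_1-\rho_0)^2}\le\frac d{1-3\epsilon}.
\]
The last step uses Pinsker's inequality $d\ge(\rho_1-\rho_0)^2/2$ and $(1-\epsilon)^2-4\epsilon^2\ge1-3\epsilon$. Combine this with $E_L(R)\le d$.
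\end{proof}

Letting $\rho_1\to0$ sharpens~\cite[Lemma~3.1 and Remark~3.7]{BTW15}, where the constant is $2$.

\begin{corollary}\label{cor:fourier}
On uniform bits, every parity tree satisfies $\bbE\,\ell(S)^2\le\frac32\bar k(\tree)$. With $L$ rounds, the constant is $1/R_L$. These constants are best possible.
\end{corollary}
\begin{proof}
As $\beta\to0$, we have $d=\beta^2/2+o(\beta^2)$ and $F(S)=\frac{\beta^2}2\var(M\mid S)+o(\beta^2)$. By~\eqref{eq:loss} and the law of total variance, $D(\tree)=\frac{\beta^2}2\bbE\,\ell(S)^2+o(\beta^2)$. Now apply~\eqref{eq:main}. The pairing tree has $\bbE\,\ell(S)^2=n$ and $\bar k(\tree)\le nR_L+L/2$, which shows sharpness.
\end{proof}

By Cauchy--Schwarz, a function $h$ computed by the tree has $\sum_j\hat h(j)=\bbE[h\,\ell(S)]\le(\frac32\var(h)\,\bar k(\tree))^{1/2}$. The corresponding constant in~\cite[Theorem~1]{BTW15} is $4\log2$.

\section{Comparison with random quantization}

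Without feedback, linear codes lose to quantization for testing against independence~\cite{GCT26}. Feedback can reverse this, even if the competing code is given $Y^n$ for free. Let $h_2$ be the binary entropy in bits, and $\alpha*p=\alpha(1-p)+p(1-\alpha)$.

\begin{fact}[\cite{AC86}; see~\cite{PW25} for the evaluation and the bound]\label{fact:AC}
Let $\rho_1=0$ and let $\party C$ know $Y^n$. Without feedback, the best Stein exponent of any code at rate $R=1-h_2(\alpha)$, $0\le\alpha\le\frac12$, is
\[
E_{\rm AC}(R)=\big(1-h_2(\alpha*p_0)\big)\log2\le\rho_0^2R\log2.
\]
\end{fact}

\begin{theorem}[Two rounds beat quantization]\label{thm:quant}
If $\rho_1=0$ and $0<|\rho_0|\le\frac14$, then $E_2(R)>E_{\rm AC}(R)$ for all $0<R<1$.
\end{theorem}
\begin{proof}
The recursion gives $R_2(\rho_0)\le\frac{11}{16}+\frac7{16}\rho_0^2<0.715<1/(2\log2)$. Since $d\ge\rho_0^2/2$, we get $dR/R_2(\rho_0)>\rho_0^2R\log2\ge E_{\rm AC}(R)$. Also $d>E_{\rm AC}(R)$ for $R<1$. Theorem~\ref{thm:pair} completes the proof.
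\end{proof}

One round is not enough for this at weak correlation. As $R\to0$, $E_{\rm AC}(R)/R$ tends to $\rho_0^2\log2>0.69\rho_0^2$, whereas Theorem~\ref{thm:weak} gives $E_1(R)/R\le(\frac23+O(|\rho_0|))\rho_0^2$. The comparison here is only with codes that use no feedback. We make no claim that linear codes are optimal among interactive codes.

\section{Strong correlations}

Return to $\rho_0=0$, and let $\gamma_L=\sup_{R>0}E_L(R)/(Rd)$ be the largest gain over truncation. Theorem~\ref{thm:exact} says that $\gamma_\infty=\frac32$ for $|\rho_1|\le0.85$. Some such restriction is necessary. Against a strong alternative, an odd parity is good evidence by itself, and it pays to leave odd blocks unexplored.

\begin{theorem}[The gain grows to $2$]\label{thm:strong}
Let $\rho_0=0$. Then
\begin{itemize}
\item[(1)] $\gamma_\infty\le2$ for every $\rho_1$;
\item[(2)] $\gamma_\infty>\frac32$ if $(1+\rho_1^2)^4(1-\rho_1^2)<1$, which holds for $|\rho_1|\ge0.964$;
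\item[(3)] $\liminf_{|\rho_1|\to1}\gamma_L\ge2(L+1)/(L+2)$ for finite $L$. Hence $\gamma_\infty\to2$ as $|\rho_1|\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $\rho=\rho_1>0$. By Lemma~\ref{lem:tree}(b), every tree with $L$ rounds gives $\gamma_L\ge D(\tree)/(d\,\bar k(\tree))$.

(1) A cancelled class has at least two coordinates, so $2N_0+N_+\le n$. Lemma~\ref{lem:leaf}(i) and $\dim S\le r+N_0$ give $F(S)\ge d(2\dim S-n)$. By~\eqref{eq:loss}, $D(\tree)\le2d\,\bar k(\tree)$. Apply Lemma~\ref{lem:tree}(a).

(2) Ask for the parities of $m$ blocks of four bits, and abandon the odd blocks. In each even block, ask for the sum of the first two bits. Then either both halves of the block cancel or both are pairs of equal bits. This leaves $m/2$ equal pairs on average, and we run the pairing tree on them with $L'$ rounds. The expected number of questions is at most $m(\frac32+\frac12R_{L'})+L'/2$, so the cost per block approaches $\frac{11}6$.

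At a leaf, $M-\ell(S)$ is a sum of independent uniform $\pm2$ variables, one for each odd block. By~\eqref{eq:loss}, $D(\tree)=m(4d-\frac12\log\cosh2\beta)$. The gain exceeds $\frac32$ if $\log\cosh2\beta<\frac52d$. Since $\cosh2\beta=(1+\rho^2)/(1-\rho^2)$, this is the stated condition. The function $(1+x)^4(1-x)$ decreases for $x>\frac35$ and is below $0.98$ at $x=0.964^2$.

(3) Ask for the parity of a block of $2^L$ bits. In each of the next $L$ batches, cut every even piece in half and ask for the parity of one half. Odd pieces are abandoned. Under $\hyp=0$, an even piece yields two even pieces or two odd pieces with equal probability. So each batch produces, on average, half an even piece and half an odd piece. Thus $\bar k(\tree)=1+L/2$, and the expected total number of odd pieces is $(L+1)/2$.

The odd pieces are disjoint and each contains a one, so a leaf with $j$ of them has $\probP^1(S)\le(2^Lp_1)^j$. Therefore
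\[
D(\tree)\ge\frac{L+1}2\log\frac1{2^Lp_1}-\bar k(\tree)\log2.
\]
As $p_1\to0$, we have $d\sim\frac12\log(1/p_1)$, and the claim follows.
\end{proof}

Pairing thus stops being optimal somewhere between $|\rho_1|=0.85$ and $0.964$. We have not located the transition, but the proofs suggest where it lies.

\begin{conjecture}
For $\rho_0=0$, we have $\gamma_\infty=\frac32$ if and only if $(1+\rho_1^2)^4(1-\rho_1^2)\ge1$.
\end{conjecture}

Under this condition, the first bound in~\eqref{eq:circuit} suffices for every circuit with $m\ge4$. Only circuits of three classes stand in the way. They do violate Lemma~\ref{lem:leaf}(ii) once $\rho\ge0.86$, so a proof would have to average over their signs instead of treating each leaf separately. It also remains open whether the range in Theorem~\ref{thm:exact}(b) can be widened, and what $E_L(R)$ is exactly when $\rho_0\ne0$.

\begin{thebibliography}{CGJKR10}\small

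\bibitem[AC86]{AC86} R.~Ahlswede and I.~Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Trans. Inf. Theory} 32(4):533--542, 1986.

\bibitem[ARS97]{ARS97} L.~Alonso, E.~M. Reingold and R.~Schott. The average-case complexity of determining the majority. \emph{SIAM J. Comput.} 26(1):1--14, 1997.

\bibitem[BTW15]{BTW15} E.~Blais, L.-Y. Tan and A.~Wan. An inequality for the Fourier spectrum of parity decision trees. arXiv:1506.01055, 2015.

\bibitem[CGJKR10]{CGJKR10} R.~Crowston, G.~Gutin, M.~Jones, E.~J. Kim and I.~Z. Ruzsa. Systems of linear equations over $\mathbb F_2$ and problems parameterized above average. In \emph{Proc. SWAT}, 2010.

\bibitem[CGT26]{CGT26} R.~D.~H. Cung, A.~Girish and E.~Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979, 2026.

\bibitem[Cha97]{Cha97} P.~Chassaing. Determining the majority: the biased case. \emph{Ann. Appl. Probab.} 7(2), 1997.

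\bibitem[GCT26]{GCT26} A.~Girish, R.~D.~H. Cung and E.~Telatar. On the suboptimality of linear codes for binary distributed hypothesis testing. arXiv:2601.10526, 2026.

\bibitem[Han87]{Han87} T.~S. Han. Hypothesis testing with multiterminal data compression. \emph{IEEE Trans. Inf. Theory} 33(6):759--772, 1987.

\bibitem[HK16]{HK16} E.~Haim and Y.~Kochman. Binary distributed hypothesis testing via K\"orner--Marton coding. In \emph{Proc. IEEE ITW}, 146--150, 2016.

\bibitem[HKM02]{HKM02} T.~Hayes, S.~Kutin and D.~van Melkebeek. The quantum black-box complexity of majority. \emph{Algorithmica} 34, 2002. arXiv:quant-ph/0109101.

\bibitem[HLPS19]{HLPS19} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{Proc. STOC}, 2019.

\bibitem[KM79]{KM79} J.~K\"orner and K.~Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inf. Theory} 25(2):219--221, 1979.

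\bibitem[PW25]{PW25} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, 2025.

\bibitem[SW91]{SW91} M.~E. Saks and M.~Werman. On computing majority by comparisons. \emph{Combinatorica} 11(4):383--387, 1991.

\bibitem[WW26]{WW26} H.~Wu and S.~Watanabe. Distributed hypothesis testing against dependence. arXiv:2608.24403, 2026.

\bibitem[XK12]{XK12} Y.~Xiang and Y.-H. Kim. Interactive hypothesis testing with communication constraints. In \emph{Proc. Allerton}, 1065--1072, 2012.

\end{thebibliography}
\end{document}
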